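# Approximation Results for Single Machine Flow Time with Unknown Processing Time Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preemptive online scheduling on one machine to minimize the expected total flow time. Processing times are independent with arbitrary distributions of finite mean on $[1,\infty)$, and release dates are arbitrary but fixed in advance. The policy knows a bound $n$ on the number of jobs, but not the distributions. It competes with an optimal policy that knows all distributions and release dates.

If one of $H$ given candidate models describes the jobs correctly, we obtain a randomized policy with performance guarantee $O(\log\log(Hn)\cdot\log\log\log(Hn))$. If the jobs come in $K$ types with completely unknown distributions, the guarantee is $O(\kappa\log\kappa)$, where $\kappa=\log K+\log\log n$. No additive term or extra speed is needed. We also prove lower bounds of $\Omega(\min\{\log\log H,\log n\})$ and, for $K\le n$, of $\Omega(\log K)$. Without any such information, the best possible ratio is known to be $\Theta(\log n)$.

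## 1 Introduction

Megow and Vredeveld [15] gave 2-approximate policies for preemptive stochastic online scheduling with the weighted completion time objective. Their result has two limitations. First, the policies are built from Gittins indices and need the distribution of every job. Second, the objective contains the weighted sum of the release dates, so the guarantee does not carry over to the time that jobs spend in the system.

We address both limitations for one machine and unit weights. They interact. For completion times, one can ignore the distributions and lose only a constant factor. For flow times, ignoring them costs a factor $\Theta(\log n)$. Learning them in the usual sense is not enough either, because a stream of short jobs can make a policy pay for a few early mistakes for an arbitrarily long time.

**Problem definition.** At most $n$ jobs arrive at release dates $0\le r_1\le r_2\le\cdots$, which are fixed in advance. Their processing times $P_j\ge1$ are independent and have finite means. One machine processes the jobs preemptively. The *age* of a job is the amount of processing it has received, and a job is *alive* from $r_j$ until its completion time $C_j$. The objective is
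$$\mathbb E\Big[\sum_j(C_j-r_j)\Big]=\int_0^\infty \mathbb E[N(t)]\,dt,$$
where $N(t)$ is the number of alive jobs.

Policies are non-anticipatory: $P_j$ is observed only when $j$ completes. An online policy learns of job $j$ at time $r_j$, together with one of two kinds of information.

- **Candidate models.** Job $j$ comes with distributions $\mathcal D_j^1,\dots,\mathcal D_j^H$. There is an unknown index $h$ such that $P_j\sim\mathcal D_j^h$ for all $j$.
- **Types.** Job $j$ comes with a label from $\{1,\dots,K\}$, where $K\le n$. Jobs with equal labels have the same distribution. Nothing else is known.

The online policy knows $n$ and $H$, or $n$ and $K$.

**Definition 1.** An online policy $\Pi$ is a *$\rho$-approximation* if $\mathbb E[\Pi]\le\rho\,\mathbb E[\mathrm{OPT}]$ on every instance. Here OPT is an optimal non-anticipatory policy that knows the true distributions and all release dates.

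**Previous work.** With known processing times, SRPT is optimal [19]. With known distributions, the Gittins index policy is optimal if all jobs are released together [21] or arrive by a Poisson process [20]. For renewal arrivals see [12]. Inexact or unknown distributions have been studied without release dates [16, 17] and with Poisson arrivals [8]. Portfolios of predictions have been studied for jobs that are released together [6].

For arbitrary release dates and no information, the optimal randomized ratio is $\Theta(\log n)$. The lower bound is due to Motwani, Phillips and Torng [18]. The upper bound is due to Becchetti and Leonardi [2], who analyzed the randomized multilevel feedback algorithm of Kalyanasundaram and Pruhs [13]. We know of no better published guarantee for our two models.

Constant ratios are known for special distributions [4] and for jobs with estimates of bounded distortion [1, 3, 10]. Lindermayr et al. [14] treat jobs that are revealed gradually. Closest to our policy is the Balanced MLF algorithm of Gupta et al. [9]. It requires every job to receive a good estimate while a fixed fraction of it is still unprocessed. In our setting such estimates need not exist, even if the distributions are known.

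**Our contribution.** In the following bounds, iterated logarithms are taken to be at least 1.

**Theorem 1.** *For $H$ candidate models there is a randomized online $O(\log\log(Hn)\cdot\log\log\log(Hn))$-approximation. For $K$ types there is a randomized online $O(\kappa\log\kappa)$-approximation, where $\kappa=\log K+\log\log n$.*

**Theorem 2.** *Every randomized online policy has performance guarantee $\Omega(\min\{\log\log H,\log n\})$ for $H$ candidate models, and $\Omega(\log K)$ for $K$ types.*

Thus, for $n\le H\le2^n$, the best guarantee is $\log\log H$ up to a factor $O(\log\log\log H)$. For $\log n\le K\le n$, it is $\log K$ up to a factor $O(\log\log K)$. We do not close these gaps, and we do not claim that the dependence on $n$ is necessary for smaller $H$ or $K$.

Theorem 1 also covers correlated processing times whose joint law is a mixture of $H$ known product laws, for example a list of $H$ scenarios. The guarantee then holds even against a policy that is told the component. For candidate models, the policy maintains a weight for each model, so its running time is linear in $H$.

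As in [15], jobs are processed in quanta and their priorities change only between quanta. We let an online forecaster decide where a quantum ends. The exponentially distributed stopping points come from [13]. The rule that limits the number of interrupted quanta adapts those of [3, 9, 10]. Our random audits follow the idea of apple tasting [11].

These ingredients bound the number of alive jobs up to a polylogarithmic additive error. The main new step removes this error by a dichotomy at each size scale. If the recent jobs have small total variance, then few of them can surprise the policy, and randomization handles these few. If they have large variance, then the backlog is rarely small enough for the error to matter.

Section 2 constructs the forecasters, and Section 3 gives the lower bound on the optimum behind the dichotomy. Section 4 defines the policy, and Section 5 proves Theorem 1. Section 6 proves Theorem 2.

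## 2 Forecasting the survival of jobs

Let $n\ge2$. Let $\Lambda$ be an integer such that $\Lambda/\ln n$ exceeds a sufficiently large absolute constant. With $\log=\log_2$, put
$$L=\Lambda^2,\quad R=\Lambda^4,\quad \eta=\Lambda^{-40},\quad A=\lceil100\log\Lambda\rceil,\quad W=\lceil2\log L\rceil,\quad x_c=4L\,2^c .$$
All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

We use two elementary facts. First, consider an adapted sequence of at most $nL$ indicators $Y_i$ with conditional probabilities $p_i$. With probability at least $1-2(nL)^2e^{-\Lambda}$, every interval of indices satisfies
$$\sum Y_i\le2\sum p_i+\Lambda\qquad\text{and}\qquad\sum p_i\le2\sum Y_i+2\Lambda. \tag{1}$$
This follows from Markov's inequality for the supermartingales $\exp(\sum Y_i-2\sum p_i)$ and $\exp(\frac12\sum p_i-\sum Y_i)$. Second, comparing a random variable $X$ with an independent copy gives, for $u<v$,
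$$\operatorname{Var}X\ge(v-u)^2\Pr[X\le u]\Pr[X\ge v]. \tag{2}$$

For an integer $c\ge0$, a *$c$-cell* is an age interval $(i2^c,(i+1)2^c]$ with integer $i\ge0$. Job $j$ *survives* the cell if $P_j>(i+1)2^c$. Its survival probability is
$$q=\Pr[P_j>(i+1)2^c\mid P_j>i2^c].$$
The cell is *lethal* for $j$ if $q\le4\eta$.

A *forecaster* for scale $c$ receives at most $nL$ adaptively chosen queries. A query consists of a $c$-cell in $(0,x_c]$ and an unfinished job that has just reached the left end of this cell. The answer is a label, *safe* or *unsafe*.

Some queries are *tested*, and this is decided before the job runs in the cell. For a tested query, the forecaster learns before its next query whether the job survived. Given the past, survival has probability $q$. The label unsafe is *wrong* if $q>4\eta$, and the label safe is *wrong* if $q<\eta/4$.

**Definition 2.** A forecaster is *$\Lambda$-accurate* if, with probability at least $1-(nΛ)^{-12}$,

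- the values $q$ of the tested wrong unsafe labels sum to at most $\Lambda$, and
- there are at most $\Lambda/\eta$ tested wrong safe labels.

**Lemma 1.** *There are $\Lambda$-accurate forecasters with $\Lambda=O(\ln(Hn))$ for $H$ candidate models, and with $\Lambda=O(K\ln^2n)$ for $K$ types.*

*Proof.* For candidate models we use the standard mixture forecaster [5]. The weight of a model is the product of the conditional probabilities that it gave to the tested outcomes so far. Undefined survival probabilities are set to 0. Let $\hat q$ be the weighted mean of the models' survival probabilities for the current query. Answer safe if and only if $\hat q\ge\eta$.

Write $\hat q(Y)$ and $q(Y)$ for the predicted and the true probability of a tested outcome $Y$. Then
$$\mathbb E\sqrt{\hat q(Y)/q(Y)}=\sqrt{\hat qq}+\sqrt{(1-\hat q)(1-q)}\le \exp\big(-\tfrac12(\sqrt{\hat q}-\sqrt q)^2\big).$$
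Hence the product of $\sqrt{\hat q(Y)/q(Y)}\exp(\frac12(\sqrt{\hat q}-\sqrt q)^2)$ over the tests is a supermartingale. Moreover, $\prod\hat q(Y)$ telescopes to the average final weight, which is at least $\frac1H\prod q(Y)$. By Markov's inequality, with the required probability,
$$\sum(\sqrt{\hat q}-\sqrt q)^2\le\ln H+24\ln(n\Lambda)\le\Lambda/4 .$$
A wrong unsafe label contributes at least $q/4$ to this sum, and a wrong safe label at least $\eta/4$.

For types, let $m=\lceil C\ln(n\Lambda)/\eta\rceil$ with a large constant $C$. Answer unsafe if and only if the pair (type, cell) has been tested at least $m$ times and at most $\eta m$ of its first $m$ tests ended in survival. There are at most $4LK$ pairs. By Chernoff bounds, except with probability $\frac12(n\Lambda)^{-12}$, no pair receives a wrong label after its $m$-th test. In particular, no unsafe label is wrong.

A job survives $i$ cells with $q<\eta/4$ with probability at most $2^{-i}$. So, except with probability $\frac12(n\Lambda)^{-12}$, only $O(\ln(n\Lambda))$ such cells per type are ever reached. The number of tested wrong safe labels is then $O(Km\ln(n\Lambda))\le\Lambda/\eta$. □

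## 3 A lower bound on the optimum

Until Section 5.4 we fix a time $t$ and consider only the jobs released by then. Let $\mathcal O$ be the set of jobs alive under OPT at time $t$, let $N^*=|\mathcal O|$, and let $y_j^*$ be the age of $j$ under OPT.

Let $J_c$ be the shortest suffix of the job sequence in which the variances of $\min\{P_j,x_c\}$ sum to at least $\Lambda^{24}x_c^2$. If there is no such suffix, let $J_c$ contain all jobs. The set $J_c$ is not random, and
$$\sum_{j\in J_c}\operatorname{Var}\min\{P_j,x_c\}\le2\Lambda^{24}x_c^2. \tag{3}$$

For $k\ge c$, put $\pi_j=\min\{P_j,x_c\}$ if $j\in J_c$, and $\pi_j=\min\{P_j,x_k\}$ otherwise. Define the *excess*
$$F_{c,k}=\max_{i\notin J_c}\Big(\sum_{j\ge i}\pi_j-(t-r_i)\Big),$$
with $\max\emptyset=-\infty$. The jobs $j\ge i$ receive at most $t-r_i$ units of processing by time $t$. So in any schedule, with ages $a_j$ at time $t$,
$$F_{c,k}\le\sum_j(\pi_j-a_j)^+. \tag{4}$$
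In particular, $F_{c,k}>0$ implies $N^*\ge1$.

**Lemma 2.** $\Pr\big[|F_{c,k}|\le2Rx_c\big]\le\Lambda^{-7}\Pr[N^*\ge1]+e^{-\Lambda}$.

*Proof.* We may assume that some job lies outside $J_c$. Condition on the processing times of all such jobs. Then $F_{c,k}/x_c=X-y$, where $y$ is a constant and $X$ is a centered sum of independent variables. Each summand is confined to an interval of length 1, and $X$ has standard deviation $\sigma\ge\Lambda^{12}$. It suffices to show
$$\Pr[|X-y|\le2R]\le\Lambda^{-7}\Pr[X>y]+e^{-\Lambda}.$$

By the Berry–Esseen theorem [7], the distribution function of such a sum is within $O(1/\sigma)$ of the normal one with the same mean and variance. If $y\le0$, the left side is therefore $O(R/\sigma)$, while $\Pr[X>y]\ge1/3$.

If $y\ge3\sigma\sqrt\Lambda$, apply Bernstein's inequality $\Pr[X\ge u]\le\exp(-u^2/(2\sigma^2+2u/3))$ with $u=2\sigma\sqrt\Lambda$. It bounds the left side by $e^{-\Lambda}$.

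In the remaining case we tilt the measure. Let $\mathbb Q$ have density proportional to $e^{\tau X}$. The summands stay independent. For $0\le\tau\le1/2$ their variances change by a factor of at most $e^\tau\le2$. The derivative of the tilted mean is the tilted variance, so the tilted mean is at least $\tau\sigma^2/2$. Hence some $\tau\le\tau_0:=6\sqrt\Lambda/\sigma$ gives mean $y$.

Write $d\Pr=\beta e^{-\tau(X-y)}d\mathbb Q$, and note that $2R\tau\le1$. The Berry–Esseen theorem under $\mathbb Q$ gives
$$\Pr[|X-y|\le2R]=O(\beta R/\sigma),\qquad \Pr[X>y]\ge\frac\beta e\,\mathbb Q\big[y<X\le y+1/\tau_0\big]=\Omega(\beta/\sqrt\Lambda).$$
The ratio of these probabilities is $O(\Lambda^{-7.5})$. □

## 4 A multilevel feedback policy with forecasts

Every alive job has a *class*, initially 0. The processing that it receives in class $c$ is its *$c$-quantum*. The quantum ends when the job completes or is *stopped*. A stopped job moves to class $c+1$. A job is *fresh* if its current quantum has not begun, and *started* otherwise. The policy Forecast-MLF consists of the following two rules.

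> **Algorithm 1: Selecting a job.**
> List the alive jobs $j_1,j_2,\dots$ by increasing class, and by increasing index within a class. If $j_1$ is fresh and $j_2,\dots,j_{A+1}$ exist and are all started, process $j_2$. In this case $j_1$ is *held*. Otherwise process $j_1$.

Each class $c$ has three $\Lambda$-accurate forecasters for scale $c$. All labels of forecasters 1 and 2 are tested. Such a forecaster is *waiting* while the outcome of its last query is unknown. When a quantum begins, it is assigned the first of these two that is not waiting. If both are waiting, it is assigned forecaster 3.

> **Algorithm 2: Ending a $c$-quantum.**
> Whenever the running job is at the left end of a $c$-cell $(i2^c,(i+1)2^c]$, do the following.
>
> 1. Make a *forced attempt* if this is the $L$-th such cell of the quantum. Also make one if the job has survived at least three unsafe cells in this quantum and class $c+1$ holds fewer than $L$ jobs that entered it by a forced attempt.
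> 2. Otherwise query the forecaster. If the label is unsafe, run through the cell.
> 3. If the label is safe, make a *regular attempt*, with one exception. If the quantum uses forecaster 3, then with probability $1/L$ run through the cell instead. This is an *audit*.
>
> To make an attempt, draw $\xi$ exponentially with mean 1. Put $\tilde\theta=\frac12-\frac{\xi}{4A}$ and $\theta=\max\{\tilde\theta,\frac14\}$. Stop the job at age $(i+\theta)2^c$ unless it has completed by then.

The tests of forecaster 3 are its unsafe labels and its audited labels. An attempt is *clipped* if $\tilde\theta<1/4$, which has probability $e^{-A}$. A quantum is *capped* if at some cell Step 1 fails only because class $c+1$ holds too many forced jobs.

We draw the audit coins of every pair $(j,c)$ in advance. Let $G_{j,c}$ be the number of successes before the first failure. It bounds the number of audits in the quantum, and its mean is $1/(L-1)$.

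**Lemma 3.** *The following hold at all times.*

*(a) If $i<j$ are alive, the class of $i$ is at least that of $j$. Each class is a first-in-first-out queue in which only the first job can be started.*

*(b) Any $A+1$ consecutive jobs in the list include a fresh job.*

*(c) A $c$-quantum and its cells lie in $(0,x_c]$. A job of class $c\ge1$ has age at least $2^c/8$.*

*(d) A $c$-quantum that is not capped and has $G$ audits has length at most $(G+5)2^c$.*

*(e) If class $c+1$ holds at most one job when a $c$-quantum begins, then this quantum has length at most $5\cdot2^c$.*

*Proof.* Part (a) follows by induction: only the first job of a class is processed, and it moves up by one class at a time.

For (b), Algorithm 1 never starts a job that would complete a run of $A+1$ started jobs. Removing the running job from the list or inserting a fresh job does not lengthen any run.

Part (c) follows by induction, since a $c$-quantum and its cells extend at most $(L+1)2^c$ beyond the entry age, and since $\theta\ge1/4$.

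A quantum as in (d) consists of an initial partial cell, at most three unsafe cells, $G$ audited cells, and at most one cell with an attempt.

For (e), a job that is stopped in a $c$-cell completes or passes the end of that cell before it leaves class $c+1$. So each waiting forecaster waits for its own job in class $c+1$. The quantum therefore uses forecaster 1 or 2. It has no audits and is not capped. □

Now consider the policy at time $t$. We ignore the null set of times at which the state changes. Let $y_j$ be the age of job $j$, and let $\rho_j=P_j-y_j$. Let $c_j$ be its class, or its last class if it has completed.

Let $t_c\in[0,t]$ be the earliest time such that the machine processes classes at most $c$ throughout $(t_c,t)$. Let $S_c$ be the set of jobs released in $[t_c,t]$. Just before $t_c$, the machine is idle or processes a class above $c$. An alive job of class at most $c$ at that moment must be held, so there is at most one. If it exists, we denote it by $e_c$ and call $c$ *dirty*. Otherwise $c$ is *clean*.

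During $(t_c,t]$, every alive job of class at most $c$ belongs to $S_c\cup\{e_c\}$. Every $j\in S_c$ has been processed only in classes at most $c$, so $c_j\le c+1$ and $y_j\le x_c$. Let $\chi_c=1$ if $c$ is dirty and $\chi_c=0$ otherwise.

**Lemma 4.** *For every class $c$,*
$$t-t_c\le\sum_{j\in S_c}y_j+10\cdot2^c\chi_c, \tag{5}$$
$$\sum_{j\in S_c\setminus\mathcal O}\rho_j\le\sum_{j\in S_c\cap\mathcal O}(y_j-y_j^*)+10\cdot2^c\chi_c. \tag{6}$$

*Proof.* Suppose that $c$ is dirty. Just before $t_c$, the job $e_c$ is fresh and the next two jobs in the list are started. So class $c+1$ holds at most one job. By Lemma 3(a), no job of $S_c$ overtakes $e_c$. Hence Lemma 3(e) applies to every quantum of $e_c$ in $(t_c,t)$. These quanta have total length at most $10\cdot2^c$, which proves (5).

For (6), combine (5) with $\sum_{j\in S_c}y_j^*\le t-t_c$, and use $y_j^*=P_j$ for $j\notin\mathcal O$. □

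**Lemma 5.** *Among any four consecutive nonempty classes at time $t$, one is clean. Among any $A-2$ consecutive nonempty classes, at most three are dirty.*

*Proof.* It suffices to show that, for dirty classes $c<d$, the number of nonempty classes in $(c,d]$ is at most 2 or at least $A-2$.

Just before $t_c$, the list begins with $e_c$, followed by started jobs $j_2,\dots,j_{A+1}$ of classes $c<k_2<\dots<k_{A+1}$. From then until $t$, the classes above $c$ change in only two ways. The job $j_2$ may complete or be stopped at time $t_c$, and fresh jobs may enter class $c+1$.

If $d<k_3$, then at most two classes in $(c,d]$ are nonempty. If $d\ge k_A$, then $k_3,\dots,k_A$ are nonempty.

Suppose that $k_3\le d<k_A$, so that $t_d<t_c$. Just before $t_d$, the part of the list above class $d$ begins with $A$ started jobs. Afterwards, this part changes only in the two ways just described, with $d$ in place of $c$. Any new fresh job in this part has at most one started job of the part ahead of it.

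Just before $t_c$, however, the first two jobs above class $d$ are started, because $k_A>d$. So there is no new fresh job, and the part still begins with at least $A-1$ started jobs. Their run extends back to $j_2$ and $j_3$, which lie outside the part. It therefore has length at least $A+1$, contradicting Lemma 3(b). □

## 5 The performance guarantee

We prove the following theorem, which together with Lemma 1 gives Theorem 1.

**Theorem 3.** *With $\Lambda$-accurate forecasters, Forecast-MLF is an $O(A\log A)$-approximation.*

Let $\mu=\sum_j\mathbb E[P_j]\le\mathbb E[\mathrm{OPT}]$, where the sum is over the whole instance. Define
$$c_{\min}=\max\{0,\lfloor\log(\mu/(n^2L))\rfloor\},\qquad c_{\max}=\lceil\log((n\Lambda)^{10}\mu)\rceil+4 .$$
Let $\mathcal C$ be the set of nonnegative integers in $[c_{\min}-W-1,\,c_{\max}]$. Then $|\mathcal C|=O(\log(n\Lambda))\le\Lambda$. Our main task is to bound the number $N^+$ of alive jobs of class at least $c_{\min}$ at time $t$.

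### 5.1 Likely events

The *volume* of a job that enters class $c$ with remaining processing time $\rho$ is $\min\{1,\rho/2^c\}$. The job is *lucky* if its volume is at least $1/(8A)$. An attempt is *risky* if $P_j$ lies in the first three quarters of its cell.

**Lemma 6.** *There is an event $\mathcal E$ of probability $1-O((n\Lambda)^{-10})$ on which no job reaches class $c_{\max}$ and the following hold for all $k,c\in\mathcal C$.*

*(a) In class $k$, at most $7\Lambda$ cells with a wrong unsafe label are survived, and at most $\Lambda^{44}$ safe labels are wrong.*

*(b) No $k$-quantum reaches its $L$-th cell.*

*(c) If $m$ jobs are consecutive among those entering class $k+1$ by regular attempts, and $m'$ of them are lucky, then $m\le21m'+22\Lambda$.*

*(d) If $c-W-1\le k<c$, then the jobs of $J_c$ make at most $9\Lambda$ forced attempts in class $k$.*

*(e) If $k=c-1$, then the jobs of $J_c$ make at most $\Lambda^{71}$ risky attempts in class $k$.*

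*Proof.* By Markov's inequality, all $P_j$ are at most $(n\Lambda)^{10}\mu$, except with probability $(n\Lambda)^{-10}$. Lemma 3(c) then excludes class $c_{\max}$.

For class $k$, we use the filtration generated by the policy's history and the processing times of all jobs whose $k$-quantum has ended. When a job enters a cell in class $k$, its processing time is conditioned only on exceeding its age. The outcome of that cell is determined in this filtration by the time the next cell in class $k$ is entered. So Definition 2 and (1) apply. We assume that their conclusions hold in every application below. A union bound gives the stated probability.

(a) The three forecasters together have $\sum q\le3\Lambda$ over their wrong unsafe labels, so (1) gives the first claim. At most $\Lambda/\eta$ wrong safe labels of forecaster 3 are audited. By (1), it gives at most $L(2\Lambda/\eta+2\Lambda)$ wrong safe labels. The other two forecasters give at most $\Lambda/\eta$ each.

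(b) Except with probability $O(n2^{-\Lambda})$, all $G_{j,k}$ are at most $\Lambda$, and no job survives $\Lambda$ lethal $k$-cells. By (a), a quantum then runs through at most $9\Lambda<L-1$ cells.

(c) Consider a regular attempt, and write $P_j=(i+p)2^k$. The job is stopped and lucky if $\theta\le p-\frac1{4A}$. It is stopped and unlucky if $p-\frac1{4A}<\theta<p$. For every $p$ we have $\Pr[\tilde\theta<p]\le e\Pr[\tilde\theta\le p-\frac1{4A}]$. Accounting for clipping and averaging over $p$, we obtain
$$\Pr[\text{unlucky}]\le2\Pr[\text{lucky}]+3e^{-A}.$$
If the label is not wrong, then $\Pr[\text{lucky}]\ge q\ge\eta/4\ge e^{-A}$, so the right side is at most $5\Pr[\text{lucky}]$. Over the wrong labels, the terms $3e^{-A}$ sum to at most 1. Applying (1) to both kinds of outcome gives $m-m'\le2\big(5(2m'+2\Lambda)+1\big)+\Lambda$.

(d) By (b), a job with a forced attempt has survived three unsafe cells. For at most $7\Lambda$ jobs, one of these labels is wrong. Every other such job survives three lethal $k$-cells in $(0,x_c]$.

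Let $u$ and $v$ be the right ends of the first two lethal $k$-cells of job $j$. Then $\Pr[P_j\le u]\ge1/2$. By (2), the probability of surviving three lethal cells in $(0,x_c]$ is at most
$$4\eta\Pr[P_j>v]\le8\eta\,4^{-k}\operatorname{Var}\min\{P_j,x_c\}.$$
By (3), these bounds sum over $J_c$ to $O(\eta\Lambda^{24}L^24^W)=O(\Lambda^{-4})$. The events are independent, so by (1) at most $2\Lambda$ of them occur.

(e) Forced attempts and attempts with wrong labels are bounded by (d) and (a). In any other risky attempt, $P_j$ lies in the first three quarters of a cell $(a,a+g]\subseteq(0,x_c]$ with $g=2^k$ and $q\ge\eta/4$.

Fix the job and the cell, and let $p'$ be the probability of this event. Both $\Pr[P_j\le a+\frac34g]$ and $\Pr[P_j>a]$ are at least $p'$, and one of them is at least $1/2$. So (2) gives $\operatorname{Var}\min\{P_j,x_c\}\ge\eta g^2p'/128$. Summing over the $8L$ cells and over $J_c$, the expected number of such jobs is $O(L^3\Lambda^{24}/\eta)=O(\Lambda^{70})$. Now apply (1). □

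Part (c) says nothing about small groups of jobs. For jobs of $J_c$ we can say more. Define the increasing function
$$\varphi(m)=\frac{m\,2^{-4A/m}}{512A},\qquad\text{so that}\qquad\varphi(1)\ge2^{-5A}.$$

**Lemma 7.** *There is an event $\mathcal W$ that has probability at least $1-1/R$ given any values of the processing times, and has the following property. On $\mathcal E\cap\mathcal W$, for $c_{\min}\le c\le c_{\max}$, any $m\ge1$ jobs of $J_c$ that enter class $c$ consecutively have total volume at least $\varphi(m)$.*

*Proof.* For $c=0$, every volume is 1. Let $c\ge1$, and fix the processing times. Whether an attempt is risky is now determined before its $\xi$ is drawn.

Consider the first $\Lambda^{71}$ risky attempts of jobs of $J_c$ in class $c-1$. With $p$ as in the previous proof, record $\zeta=4A(\min\{p,\frac12\}-\tilde\theta)$ whenever $\tilde\theta<p$. By memorylessness, the recorded values form an initial segment of a sequence of independent exponential variables with mean 1.

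Put $z_m=2^{-2A/m}/16$. The probability that at least half of $m$ given terms are at most $z_m$ is at most $2^mz_m^{m/2}=2^{-m-A}$. Let $\mathcal W$ be the event that, for every $c$, none of the considered attempts is clipped and no block of consecutive terms among the first $\Lambda^{71}$ has this property. Its complement has probability at most $2\Lambda^{72}2^{-A}\le1/R$.

On $\mathcal E$, the considered attempts are all the risky ones. A job that enters by an attempt that is not risky has volume at least $1/8$. This suffices if at least half of the $m$ jobs are of this kind. Otherwise, $m'>m/2$ of them correspond to consecutive recorded values. At least $m'/2$ of these jobs have volume at least $z_{m'}/(8A)$, and the total is at least $\varphi(m)$. □

### 5.2 A bound with an additive error

For $j\in\mathcal O$, let $D_{j,k}$ be the number of lethal $k$-cells that begin at or after age $y_j^*$ and that $j$ survives. Define
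$$b_j=1+\sum_{k\in\mathcal C}(G_{j,k}+D_{j,k}),\qquad B=\sum_{j\in\mathcal O}b_j,\qquad u_c=\sum_{j\in\mathcal O:\ c_j\le c+1}b_j\,2^{(c_j-c)/2}.$$
OPT is non-anticipatory. Given its history at time $t$, the event $D_{j,k}\ge i$ therefore has probability at most $(4\eta)^i$. The audit coins are independent of that history. Hence
$$N^*\le B,\qquad \mathbb E[B]\le2\,\mathbb E[N^*],\qquad\sum_cu_c\le5B. \tag{7}$$

Let $m_c$ be the number of fresh jobs of class $c$ at time $t$ other than $e_c$, and let $V_c$ be their total volume. These jobs lie in $S_c$ and entered class $c$ consecutively. The class holds at most $m_c+2$ jobs. By (6),
$$V_c\le u_c+2^{-c}\sum_{j\in S_c\cap\mathcal O}(y_j-y_j^*)^++10\chi_c. \tag{8}$$
The processing that a job $j$ has received in classes below $c-W$ is at most
$$\min\{x_{c-W},x_{c_j}\}\le\sqrt{x_{c-W}\,x_{c_j}}\le4\cdot2^{(c+c_j)/2}. \tag{9}$$

**Lemma 8.** *On $\mathcal E$ we have $N^+\le O(A)\,B+R$.*

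*Proof.* Let $c_{\min}\le c<c_{\max}$ and $j\in S_c\cap\mathcal O$. Consider a class $k\ge0$ with $c-W\le k\le\min\{c,c_j\}$. Let $s_{j,k}$ be the number of cells with a wrong unsafe label that $j$ survives in class $k$.

The part of the $k$-quantum beyond age $y_j^*$ consists of an initial piece, a final piece, and survived cells that were audited or labelled unsafe. Its length is thus at most $(2+G_{j,k}+D_{j,k}+s_{j,k})2^k$. With (9), we get
$$(y_j-y_j^*)^+\le8b_j2^{(c+c_j)/2}+\sum_ks_{j,k}2^k .$$
By (8) and Lemma 6(a), it follows that $V_c\le9u_c+15\Lambda$.

By Lemma 6(b), class $c$ holds at most $L$ forced jobs. At most $8AV_c$ of the $m_c$ jobs are lucky. So Lemma 6(c) gives
$$m_c\le L+22\Lambda+168AV_c .$$
This also holds for $c=0$, where $m_0=V_0$. Summing over at most $\Lambda$ classes and using (7) proves the lemma. □

### 5.3 Removing the additive error

Let $\mathcal R$ be the event that $|F_{c,k}|>2Rx_c$ for all $c\le k$ in $\mathcal C$. By Lemma 2,
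$$\Pr[\neg\mathcal R]\le\Lambda^{-5}\Pr[N^*\ge1]+\Lambda^2e^{-\Lambda}. \tag{10}$$

**Lemma 9.** *On $\mathcal E\cap\mathcal W\cap\mathcal R$, if $1\le N^*\le R$, then $N^+=O(A\log A)\,B$.*

*Proof.* We proceed in four steps.

*Step 1: $S_c\subseteq J_c$ for all $c\in\mathcal C$.* Both sets are suffixes. If the inclusion fails, then the first job of $S_c$ lies outside $J_c$. Using this job in the definition of $F_{c,c}$, inequality (5) gives $F_{c,c}\ge-10\cdot2^c$. Inequality (4), applied to OPT, gives $F_{c,c}\le Rx_c$. This contradicts $\mathcal R$.

*Step 2: if $c_{\min}\le c<c_{\max}$ and $m_c\ge1$, then*
$$\varphi(m_c)\le V_c\le15u_c+10\chi_c. \tag{11}$$
The first inequality follows from Step 1 and Lemma 7.

For the second, consider a class $k$ with $c-W\le k\le c$. During $(t_c,t]$, all jobs in class $k+1$ belong to $S_{c+1}\cup\{e_{c+1}\}$. By Step 1 and Lemma 6(d), at most $9\Lambda+1<L$ of them are forced. So no $k$-quantum of a job in $S_c$ has been capped by time $t$. Lemma 3(d) and (9) give $y_j\le14b_j2^{(c+c_j)/2}$ for $j\in S_c\cap\mathcal O$. Now use (8).

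*Step 3: the number $\nu$ of nonempty classes $c\ge c_{\min}$ is $O(AN^*)$.* Remove from these classes, and from the empty ones, the intervals $[c_j,c_j+6A]$ for $j\in\mathcal O$. This removes at most $(6A+1)N^*$ classes and leaves at most $N^*+1$ intervals. We show that each remaining interval $I$ contains fewer than $2A+8$ nonempty classes.

Suppose otherwise, and list the nonempty classes of $I$ as $d_1<d_2<\cdots$. By Lemma 3(b), some class $c\in\{d_1,\dots,d_{A+1}\}$ contains a fresh job $f$. By Lemma 5, there are clean classes
$$k\in\{d_{A+1},\dots,d_{A+4}\}\qquad\text{and}\qquad k'\in\{d_{2A+4},\dots,d_{2A+7}\}.$$
Then $c\le k\le k'-A$ and $[c,k'+1]\subseteq I$. So every $j\in\mathcal O$ with $c_j\le k'+1$ has $c_j<c-6A$. Inequality (6) for the class $k'$ yields
$$\sum_{j\in S_{k'}\setminus\mathcal O}\rho_j\le Rx_{c-6A}<\varphi(1)\,2^c. \tag{12}$$
The job $f$ occurs in this sum, so its volume is less than $\varphi(1)$. By Lemma 7, $f\notin J_c$, and by Step 1, $f=e_c$. We now show that $0\le F_{c,k}\le2Rx_c$, which contradicts $\mathcal R$.

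For the lower bound, note that $f\in S_k$ because $k$ is clean. So the first job of $S_k$ lies outside $J_c$. Every $j\in J_c$ comes after $f$, so $c_j\le c$ by Lemma 3(a), and hence $y_j\le x_c$. Every other $j\in S_k$ has $y_j\le x_k$. Thus $\pi_j\ge y_j$ on $S_k$, and (5) gives $F_{c,k}\ge0$.

For the upper bound, apply (4) to the schedule of the policy. Completed jobs contribute nothing. The alive jobs fall into three groups.

- Jobs of class above $k'$ have age at least $2^{k'}/4\ge x_k$ and contribute nothing.
- Jobs of class at most $k'$ outside $\mathcal O$ contribute at most $2^c$ in total, by (12).
- Jobs of class at most $k'$ in $\mathcal O$ have class below $c$. They differ from $e_c=f$, so they lie in $S_c\subseteq J_c$. Each contributes at most $x_c$.

The total is at most $2Rx_c$, which completes Step 3. By Lemma 5, the number of dirty classes among the $\nu$ nonempty ones is at most $3\lceil\nu/(A-2)\rceil=O(N^*)$.

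*Step 4: counting.* With $c$ ranging over the classes at least $c_{\min}$, we have
$$N^+\le2\nu+\sum_{c:\,m_c>A}m_c+\sum_{m=1}^A|\{c:m_c\ge m\}| .$$
If $m_c>A$, then $\varphi(m_c)=\Omega(m_c/A)$. By (11), (7) and Step 3, the first two terms are therefore $O(A)B$.

Let $m\le A$. By (11), a clean class with $m_c\ge m$ has $u_c\ge\varepsilon:=\varphi(m)/15$. The number of such classes is at most
$$\sum_{j\in\mathcal O}\ \sum_{c\ge c_j-1}\min\big\{1,\ b_j2^{(c_j-c)/2}/\varepsilon\big\}=\sum_{j\in\mathcal O}O\big(1+\log(b_j/\varepsilon)\big)=O\Big(\log A+\frac Am\Big)B .$$
The dirty classes add $O(N^*)$. Summing over $m=1,\dots,A$ gives $O(A\log A)B$. □

### 5.4 Proof of Theorem 3

The policy never idles while a job is alive, so $N^*=0$ implies $N^+=0$. If $N^*>R$, the additive term in Lemma 8 is at most $B$. Lemmas 8 and 9 thus give, in all cases,
$$N^+\le O(A\log A)\,B+R\cdot\mathbf 1[N^*\ge1,\ \neg(\mathcal W\cap\mathcal R)]+n\cdot\mathbf 1[\neg\mathcal E].$$
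Given the processing times, $N^*$ is independent of the coins of the policy. Taking expectations and using (7), (10) and Lemmas 6 and 7, we obtain for almost every $t$
$$\mathbb E[N^+(t)]\le O(A\log A)\,\mathbb E[N^*(t)]+O\big(n(n\Lambda)^{-10}\big). \tag{13}$$

Integrate (13) over $\mathcal T=\bigcup_j[r_j,\,r_j+n^3L\mu]$. This set has measure at most $n^4L\mu$, so the integral is at most $O(A\log A)\,\mathbb E[\mathrm{OPT}]+O(\mu)$. Two parts of the cost remain.

*Jobs of class below $c_{\min}$.* Such classes exist only if $c_{\min}>0$. The machine then works on them for at most $nx_{c_{\min}}\le4\mu/n$ time units. At any other time, at most one such job is alive, namely a held job. Their expected cost is therefore at most $5\mu$.

*Times outside $\mathcal T$.* If a job is alive at such a time, the machine has been busy for $n^3L\mu$ time units. So $\max_jP_j\ge n^2L\mu$. The times with at most two alive jobs cost at most $2\mu$ in expectation.

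Suppose that at least three jobs are alive and class $c$ is being processed. Then two jobs have class at least $c$. By Lemma 3(c), $2^c\le8P'$, where $P'$ is the second largest processing time. The running job thus has age at most $32LP'$. All such times together cost at most $32n^2LP'$. By independence and Markov's inequality,
$$\mathbb E\Big[P'\cdot\mathbf 1\big[\max_jP_j\ge n^2L\mu\big]\Big]\le\sum_{i\ne j}\mathbb E[P_i]\Pr[P_j\ge n^2L\mu]\le\frac{\mu}{n^2L}.$$
So the times outside $\mathcal T$ cost at most $34\mu$ in expectation. Since $\mu\le\mathbb E[\mathrm{OPT}]$, the theorem follows. □

## 6 A bad instance for every policy

We adapt the construction of Motwani, Phillips and Torng [18] and count the models and types that it needs.

*Proof of Theorem 2.* Let $\ell$ be a large integer, $k=2^{4\ell}$ and $d=2^{3\ell}$. Release $k$ jobs at time 0. Draw their processing times $h_1,\dots,h_k\in\{1,\dots,\ell\}$ independently, with $\Pr[h_j>i]=2^{-i}$ for $0\le i<\ell$. Put $t_0=\lfloor\mathbb E\sum_jh_j\rfloor-d$. Release a unit job at each of the times $t_0,t_0+1,\dots,t_0+k^2-1$.

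For each vector $h$, this is an instance with deterministic processing times. We present it either with all $\ell^k$ vectors as candidate models, or with $k+1$ types. In both cases, the information given to the policy does not depend on $h$, while OPT knows $h$. We average over $h$.

At any time in $[t_0,t_0+k^2]$, the expected remaining work is at least $d$. Given the history of the policy, each alive job has expected remaining work at most 2. So the expected number of alive jobs is at least $d/2$, and the expected cost of the policy is at least $k^2d/2$.

The sum $\sum_jh_j$ has variance at most $2k$, and the number of jobs with $h_j=\ell$ is binomial with mean $2d$. By Chebyshev's inequality, with probability $1-O(k^{-1/2})$ we have $\sum_jh_j\le t_0+3d$ and at least $d$ jobs have size $\ell$.

In that case, OPT can postpone $\lceil3d/\ell\rceil$ jobs of size $\ell$ to the end. It finishes the other initial jobs by time $t_0$ and serves the unit jobs on arrival. This costs $O(k^2d/\ell)$. In the remaining case its cost is $O(k^3)$. The expected optimum is therefore $O(k^2d/\ell+k^{5/2})=O(k^2d/\ell)$.

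Hence some vector $h$ forces a ratio of $\Omega(\ell)$. Choose $\ell$ maximal subject to $k+k^2\le n$ and, respectively, $\ell^k\le H$ or $k+1\le K$. This gives $\ell=\Omega(\min\{\log\log H,\log n\})$ and $\ell=\Omega(\log K)$. If no large $\ell$ is feasible, the claimed bound is a constant and holds trivially. □
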